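\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\bz}{\mathsf{z}}
\newcommand{\bw}{\mathsf{w}}
\newcommand{\bt}{\mathsf{t}}
\newcommand{\bs}{\mathsf{s}}
\newcommand{\bg}{\boldsymbol{\gamma}}

\begin{document}

\title{Correlation functions of resonances in quantum chaotic scattering\\
from two Gaussian identities}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the Fyodorov--Khoruzhenko determinantal formula for
all $n$-point correlation functions of the eigenvalues of $H+i\Gamma$ in the
bulk scaling limit. Here $H$ is a GUE matrix, and $\Gamma\ge0$ has any fixed
number of fixed positive eigenvalues. An algebraic identity for rank-one
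perturbations and one integration by parts reduce the problem to the sine
kernel of the closed system. Itzykson--Zuber integrals, anticommuting variables
and the nonlinear $\sigma$-model are not needed. The convergence is locally
uniform, and the normalization is obtained along the way.
\end{abstract}

\maketitle

In the random matrix description of chaotic scattering \cite{VWZ,SZ}, a system
with $M$ open channels is represented by an $N\times N$ matrix $H-i\Gamma$.
The Hermitian matrix $H$ models the closed system and, when time-reversal
invariance is broken, is drawn from the Gaussian Unitary Ensemble (GUE). The
matrix $\Gamma\ge0$ has rank $M$ and accounts for decay into the channels. The
complex eigenvalues of $H-i\Gamma$ are the poles of the scattering matrix, or
resonances. For fixed $M$ and large $N$ both their spacings and their typical
widths are of order $1/N$. A recent survey is \cite{FSav}.

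Early exact results included the joint distribution of resonances for one
Gaussian channel \cite{SZ} and their mean density for any fixed $M$
\cite{FS97}. Fyodorov, Titov and Sommers \cite{FTS} conjectured that the
limiting correlation functions are determinants of an explicit kernel, and
Fyodorov and Khoruzhenko \cite{FK} derived this formula. They first reduce the
problem to an average of $2n$ characteristic polynomials, using a degenerate
limit of the Itzykson--Zuber integral. They then evaluate that average by
Grassmann integration, a Hubbard--Stratonovich transformation, a matrix
saddle-point analysis, and an integration over $U(2n)/U(n)\times U(n)$ that
calls for the Itzykson--Zuber formula again. The longer account in \cite{FS03}
follows the same route. The one-channel case is reviewed in \cite{For}, and its
finite-$N$ analysis in \cite{FKP} also rests on Grassmann integration.

Our aim is to prove the same formula, Eqs.~(\ref{main})--(\ref{kernel}) below,
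by more elementary means, for all fixed $n$ and $M$, all fixed positive
couplings and every energy in the bulk. From \cite{FK} we keep the Schur
decomposition and the idea of passing to characteristic polynomials, but we
leave the integral over the unitary group unevaluated. The main change is in
the treatment of the characteristic polynomials. Half of them contain
$H+i\Gamma$ and half contain $H-i\Gamma$, and we let the two perturbations vary
independently. When the second one vanishes, each channel acts on the sine
kernel as a first-order differential operator. An integration by parts then
gives a first-order equation that determines the dependence on the second
perturbation.

As in \cite{FK}, we work with $J=H_N+i\Gamma$, whose eigenvalues are the
complex conjugates of the resonances. For any $d$, let $H_d$ denote a $d\times
d$ Hermitian matrix with density proportional to $\exp(-\frac N2\tr H_d^2)$. By
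unitary invariance we may take $\Gamma=\bg=\diag(\gamma_1,\dots,\gamma_M)$ with
$\gamma_1\ge\dots\ge\gamma_M>0$. Here and below, $M\times M$ matrices are padded
with zeros when they are added to larger ones. We fix $n,M\ge1$, the $\gamma_m$
and $x\in(-2,2)$, take $N$ large, and put
\[
g_m=\tfrac12(\gamma_m+\gamma_m^{-1}),\qquad
a=\pi\nu(x)=\sqrt{1-x^2/4},\qquad Z=x+z/N .
\]
Thus $Z$ is a spectral variable and $z$ is its rescaled version. Angular
brackets denote expectation, $\|\cdot\|$ is the $L^{2n}$ norm of a random
variable, and $\Delta(\bz)=\prod_{j<k}(z_j-z_k)$. The correlation function
$R_n$ is $N!/(N-n)!$ times the joint density, with respect to area measure, of
$n$ of the randomly ordered eigenvalues of $J$.

Let $h_r=\sqrt{2\pi/N}\,r!\,N^{-r}$ be the squared norms of the monic
orthogonal polynomials for the weight $e^{-NX^2/2}$. For a square matrix $A$ of
any size we normalize the characteristic polynomial as
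\begin{equation}\label{p}
p(z;A)=\kappa\,e^{-NZ^2/4}\det(Z-A),\qquad
\kappa=\big(N^{n^2}h_{N-n}\cdots h_{N-1}\big)^{-1/2n}.
\end{equation}
We shall use three classical facts, none of which involves $\Gamma$.

(i) If $\varphi\ge0$ is a function of a complex $d\times d$ matrix that is
invariant under unitary conjugation, then its Lebesgue integral equals a
constant, depending only on $d$, times the integral of
$\varphi(J)|\Delta(J_{11},\dots,J_{dd})|^2$ over upper triangular matrices $J$
\cite{Mehta,HKPV}.

(ii) For $N\ge M+n$, the upper left $M\times n$ block $V$ of a Haar unitary
matrix of size $N$ has density proportional to $\det(1-V^\dagger V)^{N-M-n}$ on
$V^\dagger V<1$ \cite{corner}. Hence the density $\mu_N(v)$ of $v=\sqrt N\,V$
tends to $\pi^{-Mn}e^{-\tr v^\dagger v}$ locally uniformly.

(iii) For fixed $k\ge0$, locally uniformly in $\bz,\bw\in\mathbb C^n$,
\begin{equation}\label{sine}
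\Delta(\bz)\Delta(\bw)
\Big\langle\prod_{j=1}^n p(z_j;H_{N-n-k})\,p(w_j;H_{N-n-k})\Big\rangle
\longrightarrow
\det\Big[\int_{-a}^{a}\frac{du}{2\pi}\,e^{iu(z_j-w_l)}\Big]_{j,l=1}^n .
\end{equation}
This is the convergence of the Hermite kernel to the sine kernel
\cite{Mehta,complex}. Indeed, let $\psi_r$ be the orthonormal Hermite functions
for our weight. By \cite{BH}, the left side of (\ref{sine}) is exactly
$\det[N^{-1}\sum_{r<N-k}\psi_r(x+z_j/N)\psi_r(x+w_l/N)]$ times the factor
$\prod_{j=1}^n h_{N-k-j}/h_{N-j}$, which tends to $1$.

We begin with the joint distribution of the eigenvalues. For any Hermitian
$d\times d$ matrix $Y$ and any symmetric measurable $f\ge0$,
\begin{equation}\label{joint}
\big\langle f(\spec(H_d+iY))\big\rangle
=\frac{e^{-\frac N2\tr Y^2}}{d!\,h_0\cdots h_{d-1}}
\int_{U(d)}\![dU]\int_{\mathbb R^d}\!d\mathsf X\;
f(\mathsf Z)\,|\Delta(\mathsf Z)|^2\,e^{-\frac N2\sum_j\re Z_j^2},
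\end{equation}
where $Z_j=X_j+i(U^\dagger YU)_{jj}$ and $[dU]$ is the Haar probability measure.

It suffices to prove this for bounded continuous $f$. Write $J=H+iY$ with $H$
and $Y$ Hermitian, and apply (i) to
$\varphi(J)=f(\spec J)\,e^{-\frac N2\tr H^2}\chi(Y)$, where $\chi\ge0$ is
continuous, compactly supported and unitarily invariant. On triangular matrices,
$Y$ and $X_j=\re J_{jj}$ are linear coordinates. The eigenvalues are
$Z_j=X_j+iY_{jj}$, and $|H_{jk}|=|Y_{jk}|$ for $j\ne k$, so that
$\tr H^2=\tr Y^2+\sum_j\re Z_j^2$. Therefore the two sides of (\ref{joint}) have
the same integral against every $\chi$, up to one constant factor. Both sides
are continuous invariant functions of $Y$, so they are proportional. Taking
$Y=0$ and $f=1$ shows that the factor is $1$, because $d!\,h_0\cdots h_{d-1}$ is
the normalizing constant of the GUE eigenvalue density.

To find $R_n$ we use (\ref{joint}) twice. For $d=N$ and $Y=\Gamma$, the measure
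on the right is symmetric in the $Z_j$, so we need its marginal in
$Z_1,\dots,Z_n$. Replace $U$ by $U\diag(1_n,U')$, where $U'$ is an independent
Haar matrix of size $N-n$. This leaves $Z_1,\dots,Z_n$ unchanged. The remaining
imaginary parts become the diagonal entries of $U'^\dagger\Gamma'U'$, where
$\Gamma'$ is the lower right block of $U^\dagger\Gamma U$ of size $N-n$. By
(\ref{joint}) with $d=N-n$, read from right to left, the integral over $U'$ and
$X_{n+1},\dots,X_N$ of all factors containing these variables is
\[
(N-n)!\,h_0\cdots h_{N-n-1}\;e^{\frac N2\tr\Gamma'^2}
\Big\langle\prod_{j=1}^n|\det(Z_j-H_{N-n}-i\Gamma')|^2\Big\rangle .
\]

What remains depends on $U$ only through the block $v$ of (ii). To see this,
write the first $M$ rows of $U$ as $(V,V')$. Then
$\im z_j=\sum_m\gamma_m|v_{mj}|^2$, while $\Gamma'=V'^\dagger\bg V'$ and
$V'V'^\dagger=1-vv^\dagger/N$. Hence $\Gamma'$ is unitarily equivalent to the
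padded diagonal matrix $\bg'$ formed by the decreasingly ordered eigenvalues of
$\bg^{1/2}(1-vv^\dagger/N)\bg^{1/2}$.

For complex diagonal matrices $\bt=\diag(t_1,\dots,t_M)$ and
$\bs=\diag(s_1,\dots,s_M)$ define
\begin{equation}\label{C}
C_N(\bz,\bw;\bt,\bs)=\Delta(\bz)\Delta(\bw)
\Big\langle\prod_{j=1}^n p(z_j;H+\bt)\,p(w_j;H+\bs)\Big\rangle ,
\end{equation}
where from now on $H=H_{N-n}$. Rescaling $dX_1\cdots dX_n$ and
$|\Delta(Z_1,\dots,Z_n)|^2$ produces $N^{-n^2}$, so the constants combine into
$\kappa^{2n}$. We arrive at the exact formula \cite{partial}
\begin{equation}\label{exact}
\frac{R_n(Z_1,\dots,Z_n)}{N^{2n}}
=\int dv\,\mu_N(v)\,e^{-\frac N2\tr(\bg^2-\bg'^2)}\,
C_N(\bz,\bar\bz;i\bg',-i\bg')
\prod_{j=1}^n\delta\Big(\im z_j-\sum_m\gamma_m|v_{mj}|^2\Big).
\end{equation}

The core of the proof is the following claim. \emph{As $N\to\infty$, locally
uniformly in all its complex arguments, $C_N$ tends to}
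\begin{equation}\label{claim}
C_*=\det\Big[\int_{-a}^{a}\frac{du}{2\pi}\,e^{iu(z_j-w_l)}
\prod_{m=1}^M\ell(u;t_m,s_m)\Big]_{j,l=1}^n,
\qquad
\ell(u;t,s)=1+ts-\frac x2(t+s)-iu(t-s).
\end{equation}
We show that the $C_N$ form a normal family, and then identify every limit
point by means of two identities.

The Vandermonde factors in (\ref{sine}) are bounded away from zero on the tori
$|z_j|=|w_j|=L+j$, $j=1,\dots,n$, for any $L>0$. By the maximum principle, the
average in (\ref{sine}) is itself bounded on compact sets, uniformly in $N$.
Setting all $z_j=z$ and all $w_j=\bar z$ shows that $\|p(z;H_{N-n-k})\|$ is
bounded, locally uniformly in $z$. Now let $T$ be a Hermitian $M\times M$ matrix
with eigenvalues $t_m$. Diagonalizing $T$ and expanding in principal minors
gives
\[
\|p(z;H+T)\|\le\sum_{I\subset\{1,\dots,M\}}
\|p(z;H_{N-n-|I|})\|\prod_{m\in I}|t_m| .
\]
For a general complex $T$, the function $p(z;H+T)$ is a polynomial of degree at
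most $M$ in the entries of $T$. Such a polynomial is determined by its values at
Hermitian matrices, so its coefficients are fixed linear combinations of
finitely many of these values. Thus \emph{the coefficients of $T\mapsto
p(z;H+T)$ are bounded in $L^{2n}$}, uniformly in $N$ and locally uniformly in
$z$. By H\"older's inequality, the entire functions $C_N$ are locally uniformly
bounded. By Montel's theorem, it is enough to prove $C=C_*$ whenever $C_N\to C$
locally uniformly along a subsequence. We fix such a subsequence.

The same bound lets us make the channel vectors Gaussian. Let
$\Xi=(\xi_1,\dots,\xi_M)$ be a complex $(N-n)\times M$ matrix, independent of
$H$, with density proportional to $e^{-N\tr\Xi^\dagger\Xi}$. The Gram matrix
$\Omega=\Xi^\dagger\Xi$ and its square root tend to the identity in every $L^r$,
$r<\infty$. Write $\Xi=U\binom{\Omega^{1/2}}{0}$ with $U=U(\Xi)$ unitary. Then
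\[
p(z;H+\Xi T\Xi^\dagger)=p(z;\tilde H+\Omega^{1/2}T\Omega^{1/2}),
\]
where $\tilde H=U^\dagger HU$ has the law of $H$ and is independent of $\Omega$.
Expand the right side in monomials of $\Omega^{1/2}T\Omega^{1/2}$, and use this
independence together with the bound on the coefficients. For every polynomial
$f$ we get
\begin{equation}\label{replace}
\big\|f(\Omega)\,\partial p(z;H+\Xi T\Xi^\dagger)
-f(1)\,\partial p(z;\tilde H+T)\big\|\longrightarrow0
\end{equation}
locally uniformly in $z$ and $T$. Here $\partial$ is either the identity or one
of the derivatives $\partial_{kl}=\partial/\partial T_{kl}$, and both terms in
(\ref{replace}) are bounded in $L^{2n}$. H\"older's inequality now gives
$\langle\Pi_N\rangle\to C$ locally uniformly, where
\[
\Pi_N=\Delta(\bz)\Delta(\bw)\prod_{j=1}^n
p(z_j;H+\Xi\bt\Xi^\dagger)\,p(w_j;H+\Xi\bs\Xi^\dagger).
\]
Since these averages are entire functions, their derivatives converge as well.

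The first identity describes the effect of one channel. \emph{If $A$ is a fixed
Hermitian $d\times d$ matrix and $\xi\in\mathbb C^d$ has density proportional to
$e^{-N\xi^\dagger\xi}$, then}
\begin{equation}\label{one}
\Big\langle\Delta(\mathsf Z)\prod_{j=1}^n\det(Z_j-A-t\xi\xi^\dagger)\Big\rangle
=\prod_{j=1}^n\Big(1-\frac tN\frac{\partial}{\partial Z_j}\Big)
\Big[\Delta(\mathsf Z)\prod_{j=1}^n\det(Z_j-A)\Big].
\end{equation}
The case $n=1$ is familiar from the work of Marcus, Spielman and Srivastava
\cite{MSS}. The general case can also be deduced from the known eigenvalue
distribution of $A+\xi\xi^\dagger$ \cite{FR}. We give a direct proof by
induction on $n$, for all $d$ at once, starting from the trivial case $n=0$.

Let $P(Z)=\det(Z-A)=\prod_l(Z-\alpha_l)$. In an eigenbasis of $A$,
\begin{equation}\label{secular}
\det(Z-A-t\xi\xi^\dagger)
=P(Z)\Big(1-\frac tN\sum_{l=1}^d\frac{\epsilon_l}{Z-\alpha_l}\Big),
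\end{equation}
where the $\epsilon_l$ are independent exponential variables of mean $1$. By
continuity we may assume that $\alpha_1,\dots,\alpha_d,Z_1,\dots,Z_{n-1}$ are
distinct. Both sides of (\ref{one}) are polynomials in $Z_n$ of degree at most
$d+n-1$, and their coefficients of $Z_n^{d+n-1}$ agree by induction. Both are
antisymmetric, so both vanish at $Z_n=Z_1,\dots,Z_{n-1}$. It remains to compare
them at the $d$ points $Z_n=\alpha_l$.

At such a point,
$\Delta(\mathsf Z)=\Delta(Z_1,\dots,Z_{n-1})\prod_{j<n}(Z_j-\alpha_l)$, and the
$n$th determinant on the left equals $-\frac tN P'(\alpha_l)\epsilon_l$. We
remove the factor $\epsilon_l$ by the rule
$\langle\epsilon_l f(\epsilon_l)\rangle=\langle f(\epsilon_l+\epsilon')\rangle$,
where $\epsilon'$ is another independent exponential variable. Multiplying
(\ref{secular}) by $Z-\alpha_l$ and replacing $\epsilon_l$ by
$\epsilon_l+\epsilon'$ gives exactly (\ref{secular}) for the enlarged matrix
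$A\oplus\alpha_l$. On the right of (\ref{one}), only the term in which
$\partial/\partial Z_n$ acts on $P(Z_n)$ survives. So each side equals
$-\frac tN P'(\alpha_l)$ times the corresponding side of (\ref{one}) for
$A\oplus\alpha_l$ and $n-1$ variables. These agree by induction, which proves
(\ref{one}).

With the Gaussian factor in (\ref{p}) included, $N^{-1}\partial/\partial Z$
becomes $\partial_z+Z/2$. Applying (\ref{one}) to $\xi_1,\dots,\xi_M$ in turn,
we obtain
\[
\langle\Pi_N\rangle\big|_{\bs=0}
=\prod_{j=1}^n\prod_{m=1}^M\Big[1-t_m\Big(\partial_{z_j}+\frac{Z_j}2\Big)\Big]
C_N(\bz,\bw;0,0).
\]
This holds first for real $t_m$, and then for all $t_m$ because both sides are
polynomials in them. Now let $N\to\infty$ and use (\ref{sine}). The operators
with index $j$ act only on the $j$th row of the determinant, where they multiply
the integrand by $\prod_m[1-t_m(iu+x/2)]=\prod_m\ell(u;t_m,0)$. Hence
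\begin{equation}\label{initial}
C=C_*\quad\text{at }\bs=0 .
\end{equation}

The second identity is a Ward identity, that is, a Gaussian integration by
parts. Fix $m$, write $\xi=\xi_m$ and $t=t_m$, and consider the vector field
\cite{Toda}
\begin{equation}\label{field}
\dot H=\xi\xi^\dagger-\frac1N,\qquad \dot\xi=-\frac12H\xi,\qquad
\dot\xi_l=0\quad(l\ne m).
\end{equation}
Its divergence, in real coordinates, is $-\tr H$. The derivative of
$\frac N2\tr H^2+N\tr\Xi^\dagger\Xi$ along it is
$(N\xi^\dagger H\xi-\tr H)-N\xi^\dagger H\xi$, which is also $-\tr H$. The field
multiplied by the Gaussian density of $(H,\Xi)$ is therefore divergence free.
Since $\Pi_N$ is a polynomial in the real coordinates, it follows that
\begin{equation}\label{two}
\langle\dot\Pi_N\rangle=0 .
\end{equation}

Let us differentiate one factor $p=p(z;H+B)$, where $B=\Xi\bt\Xi^\dagger$. Put
$G=(Z-H-B)^{-1}$. Since $\dot B=-\frac t2(H\xi\xi^\dagger+\xi\xi^\dagger H)$,
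\[
\dot p=-p\,\tr G(\dot H+\dot B)
=p\,\Big[\frac1N\tr G-\xi^\dagger G\xi+\frac t2\,\xi^\dagger(GH+HG)\xi\Big].
\]
Substitute $GH+HG=2ZG-2-GB-BG$, and use the relations
$N^{-1}p\tr G=(\partial_z+Z/2)p$ and $-p\,\xi_l^\dagger G\xi_k=\partial_{kl}p$.
In the latter, $\partial_{kl}$ acts on $p(z;H+\Xi T\Xi^\dagger)$ at $T=\bt$. The
result is
\[
\dot p=\Big[\partial_z+\frac Z2-t\,\Omega_{mm}+(1-Zt)\,\partial_{mm}
+\frac t2\sum_{l=1}^M t_l\big(\Omega_{lm}\partial_{lm}
+\Omega_{ml}\partial_{ml}\big)\Big]p ,
\]
which by continuity also holds where $G$ does not exist. By (\ref{replace}), we
may replace $\Omega$ by the identity and $Z$ by $x$ in the coefficients. This
gives
\[
\dot p=\Big[\partial_z+\frac x2-t+q(t)\,\partial_t\Big]p+o(1),
\qquad q(t)=1-xt+t^2,
\]
with an error that tends to zero in $L^{2n}$, locally uniformly. The same
formula holds for the factors containing $w_j$ and $\bs$. Insert these formulas
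into (\ref{two}) by the Leibniz rule, and discard the errors by H\"older's
inequality. The Vandermonde factors are translation invariant, so in the limit
we obtain, for each $m$,
\begin{equation}\label{pde}
\Big[\sum_{j=1}^n(\partial_{z_j}+\partial_{w_j})
+q(t_m)\,\partial_{t_m}+q(s_m)\,\partial_{s_m}+n(x-t_m-s_m)\Big]C=0 .
\end{equation}

The function $C_*$ satisfies the same equations. Indeed, the operator
$q(t)\partial_t+q(s)\partial_s$ multiplies each of the polynomials $t-s$ and
$1+ts-\frac x2(t+s)$ by $t+s-x$, and so it does the same to $\ell$. Applied in
the variables $t_m,s_m$, it therefore multiplies the $n\times n$ determinant
$C_*$ by $n(t_m+s_m-x)$. Also, $C_*$ depends on $\bz$ and $\bw$ only through
the differences $z_j-w_l$, so the sum in (\ref{pde}) annihilates it.

Suppose that $C\ne C_*$, and let $E$ be the nonzero homogeneous part of $C-C_*$
of lowest degree in $\bs$. By (\ref{initial}), this degree is positive. The only
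term of the operator in (\ref{pde}) that lowers the degree in $\bs$ is
$q(0)\partial_{s_m}=\partial_{s_m}$. Hence $\partial_{s_m}E=0$ for all $m$,
which is impossible. This proves the claim (\ref{claim}).

We can now pass to the limit in (\ref{exact}). For bounded $\bz$, the delta
functions define a measure in $v$ with bounded support and bounded total mass.
Uniformly on that support, $\bg'\to\bg$ and
\[
\frac N2\tr(\bg^2-\bg'^2)=\tr\bg^2vv^\dagger-\frac1{2N}\tr(\bg vv^\dagger)^2
\longrightarrow\sum_{m,j}\gamma_m^2|v_{mj}|^2 .
\]
By (ii) and (\ref{claim}), the limit of (\ref{exact}) is
$C_*(\bz,\bar\bz;i\bg,-i\bg)$ times one integral for each column of $v$. With
$y=\im z_j$ and the substitution $\eta_m=\gamma_m|v_m|^2$, that integral is
\[
\int_{\mathbb C^M}\frac{dv}{\pi^M}\,e^{-\sum_m(1+\gamma_m^2)|v_m|^2}\,
\delta\Big(y-\sum_m\gamma_m|v_m|^2\Big)=\frac{F(y)}{\gamma_1\cdots\gamma_M},
\]
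where $F$ is the convolution of the $M$ exponentials $e^{-2g_my}$ on the
half-line:
\begin{equation}\label{F}
F(y)=\int_{[0,\infty)^M}d\eta\;e^{-2\sum_mg_m\eta_m}\,
\delta\Big(y-\sum_m\eta_m\Big).
\end{equation}
Finally, $\ell(u;i\gamma_m,-i\gamma_m)=2\gamma_m(g_m+u)$, so the factors
$\gamma_1\cdots\gamma_M$ cancel. We have proved the theorem of Fyodorov and
Khoruzhenko \cite{FK,conv}.

\medskip\noindent
\textbf{Theorem.} \emph{Fix $n,M\ge1$, $x\in(-2,2)$ and the nonzero eigenvalues
$\gamma_1,\dots,\gamma_M>0$ of $\Gamma$, which need not be distinct. Uniformly
for $z_1,\dots,z_n$ in bounded subsets of the upper half-plane, the correlation
functions of $H_N+i\Gamma$ satisfy}
\begin{equation}\label{main}
\lim_{N\to\infty}\frac1{N^{2n}}
R_n\Big(x+\frac{z_1}N,\dots,x+\frac{z_n}N\Big)
=\det\big[K(z_j,\bar z_l)\big]_{j,l=1}^n ,
\end{equation}
\emph{where, with $F$ given by (\ref{F}),}
\begin{equation}\label{kernel}
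K(z,\bar w)=\sqrt{F(\im z)F(\im w)}
\int_{-\pi\nu(x)}^{\pi\nu(x)}\frac{du}{2\pi}\,
e^{iu(z-\bar w)}\prod_{m=1}^M2(g_m+u).
\end{equation}

\medskip
The Ginibre-like behavior found in \cite{FK} for many equivalent channels can
be read off from (\ref{kernel}). If all $g_m=g$, then
$F(y)=y^{M-1}e^{-2gy}/(M-1)!$. With $y=\im z$, $y'=\im w$ and $r=g+u$,
\[
|K(z,\bar w)|=\frac{(yy')^{(M-1)/2}}{2\pi(M-1)!}
\Big|\int_{g-a}^{g+a}(2r)^Me^{ir(z-\bar w)}\,dr\Big| .
\]
Let $M\to\infty$ at fixed $g$ and $x$, with $M/(2y)\to r_0\in(g-a,g+a)$ and
$|z-w|=O(\sqrt M)$. The modulus of the integrand is proportional to a gamma
density that concentrates at $r_0$. Extending the integral to $(0,\infty)$
therefore changes it by $o(1)\,2^MM!/(y+y')^{M+1}$. Using
$|z-\bar w|^2=4yy'+|z-w|^2$, we find
\[
|K(z,\bar w)|=\frac M{4\pi yy'}
\Big[\Big(1+\frac{|z-w|^2}{4yy'}\Big)^{-(M+1)/2}+o(1)\Big]
=\rho\,\Big[e^{-\frac\pi2\rho|z-w|^2}+o(1)\Big],
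\qquad \rho=\frac M{4\pi y^2}.
\]
This is the modulus of the Ginibre kernel at density $\rho$.

To summarize, the bulk correlations of resonances for the GUE with finitely many
channels follow from the sine kernel and the two identities (\ref{one}) and
(\ref{two}). The first shows why the determinantal form survives when channels
are opened: each channel acts separately on each row of the determinant. The
second carries this information from one-sided perturbations to the pair
$H\pm i\Gamma$ that occurs in scattering.

\begin{thebibliography}{99}

\bibitem{VWZ} J.~J.~M. Verbaarschot, H.~A. Weidenm\"uller, and M.~R. Zirnbauer,
Phys. Rep. \textbf{129}, 367 (1985).

\bibitem{SZ} V.~V. Sokolov and V.~G. Zelevinsky, Nucl. Phys. A \textbf{504}, 562
(1989).

\bibitem{FSav} Y.~V. Fyodorov and D.~V. Savin, \emph{Random matrix theory for
chaotic wave scattering and transport}, arXiv:2606.10957.

\bibitem{FS97} Y.~V. Fyodorov and H.-J. Sommers, J. Math. Phys. \textbf{38},
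1918 (1997).

\bibitem{FTS} Y.~V. Fyodorov, M. Titov, and H.-J. Sommers, Phys. Rev. E
\textbf{58}, R1195 (1998).

\bibitem{FK} Y.~V. Fyodorov and B.~A. Khoruzhenko, Phys. Rev. Lett. \textbf{83},
65 (1999); arXiv:cond-mat/9903043.

\bibitem{FS03} Y.~V. Fyodorov and H.-J. Sommers, J. Phys. A \textbf{36}, 3303
(2003); arXiv:nlin/0207051.

\bibitem{For} P.~J. Forrester, \emph{Rank 1 perturbations in random matrix
theory -- a review of exact results}, arXiv:2201.00324, Sec.~4.

\bibitem{FKP} Y.~V. Fyodorov, B.~A. Khoruzhenko, and M. Poplavskyi, Entropy
\textbf{25}, 74 (2023); arXiv:2211.00180.

\bibitem{Mehta} M.~L. Mehta, \emph{Random Matrices}, 3rd ed. (Elsevier,
Amsterdam, 2004).

\bibitem{HKPV} J.~B. Hough, M. Krishnapur, Y. Peres, and B. Vir\'ag,
\emph{Zeros of Gaussian Analytic Functions and Determinantal Point Processes}
(AMS, Providence, 2009), Sec.~6.3. The method goes back to Dyson.

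\bibitem{corner} P.~J. Forrester, J. Phys. A \textbf{39}, 6861 (2006).

\bibitem{complex} The sine-kernel limit is often stated for real arguments only.
It extends to complex ones as follows. For $r=N+O(1)$, the function
$\phi_r(z)=\psi_r(x+z/N)$ solves $\phi_r''=[Z^2/4-(r+\frac12)/N]\phi_r$. The
values $\phi_r(0)$ are bounded by the Plancherel--Rotach formula [G. Szeg\H{o},
\emph{Orthogonal Polynomials}, Theorem 8.22.9], and so are the $\phi_r'(0)$,
since $2\phi_r'=\sqrt{r/N}\,\phi_{r-1}-\sqrt{(r+1)/N}\,\phi_{r+1}$. Hence the
$\phi_r$ are locally uniformly bounded in $\mathbb C$. By the
Christoffel--Darboux formula the rescaled kernels are locally uniformly bounded
in $\mathbb C^2$, and Vitali's theorem applies.

\bibitem{BH} E. Br\'ezin and S. Hikami, Commun. Math. Phys. \textbf{214}, 111
(2000); E. Strahov and Y.~V. Fyodorov, Commun. Math. Phys. \textbf{241}, 343
(2003). We use Eq.~(4.8) of the latter, as numbered in arXiv:math-ph/0210010. It
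follows directly from orthogonality.

\bibitem{partial} This step amounts to a partial Schur decomposition, a device
used by A. Edelman, E. Kostlan, and M. Shub, J. Amer. Math. Soc. \textbf{7}, 247
(1994). For a related approach to one-point densities, see Y.~V. Fyodorov,
arXiv:2506.21058.

\bibitem{MSS} A.~W. Marcus, D.~A. Spielman, and N. Srivastava, Ann. of Math.
\textbf{182}, 327 (2015).

\bibitem{FR} P.~J. Forrester and E.~M. Rains, Probab. Theory Relat. Fields
\textbf{131}, 1 (2005); A.~B.~J. Kuijlaars, \emph{Transformations of polynomial
ensembles}, arXiv:1501.05506, Sec.~5.

\bibitem{Toda} Ward identities are a standard tool for matrix models, and the
motion $\dot\xi\propto H\xi$ at fixed $H$ is the one in Moser's solution of the
Toda lattice [J. Moser, Lect. Notes Phys. \textbf{38}, 467 (1975)]. We are not
aware of an earlier use of the combination (\ref{field}) in this problem.

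\bibitem{conv} To compare with \cite{FK}, put $u=\pi\nu(x)\lambda$ and note that
$F(y)=\sum_m e^{-2g_my}/\prod_{l\ne m}2(g_l-g_m)$ when the $g_m$ are distinct.
The kernel displayed in the preprint of \cite{FK} differs from (\ref{kernel}) by
the constant factor $(-1)^{M-1}\nu(x)$ and by the sign in the exponent. Our
sign, which agrees with the determinant formula preceding that kernel, is the
one appropriate to the upper half-plane. As a check on both sign and constant,
$\int_0^\infty F(y)e^{-2uy}dy=\prod_m[2(g_m+u)]^{-1}$ gives
$\int_0^\infty K(z,\bar z)\,d\im z=\nu(x)$.

\end{thebibliography}

\end{document}
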